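# Tight Square Loss Bounds for Learning Linear Functions with Deterministic Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online algorithms that predict with an unclipped dot product and compute each weight deterministically from its own past inputs and the past prediction errors. We call them *local*. The linear multiplicative update (LMU) of Bylander (2011) is local, and it nearly matches the square loss bound of the normalized Exponentiated Gradient (EG) algorithm, provided that its errors stay small. We show that no local algorithm, whatever memory it uses, matches that bound unconditionally.

Suppose there are $n$ inputs bounded by $X$, and comparison vectors are nonnegative with sum at most $U$. For large $n$ and $n^{-1/4}\le c\le n^{1/4}$, the least extra loss that a local algorithm can guarantee over $1+c$ times the comparison loss is

$$\Theta\big((\ln n+1/c)(1+1/c)\,U^2X^2\ln n\big).$$

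This exceeds the EG bound by a factor of order $\ln n+1/c$. A damped version of LMU attains it. For fixed $c$, so does a restarted version that knows only a lower bound on $U$, accurate to a factor polynomial in $n$.

## 1. Introduction

We determine how much square loss an online linear learner gives up when its weights interact only through the prediction error. The EG algorithm (Kivinen & Warmuth, 1997) has an extra loss proportional to $\ln n$, but it rescales its weights to a prescribed sum after each trial. Bylander (2011) analyzed two simpler updates. His quadratic update (QMU) rescales only when the sum exceeds a cap. His linear update (LMU) multiplies weight $i$ by $1+z_{t,i}$, where $z_{t,i}=\eta(y_t-\widehat y_t)x_{t,i}$, and never rescales.

The square loss bound for LMU is within a constant of EG's, but it assumes that $z_{t,i}\ge-1/7$ throughout the run. As Bylander observes, this can fail if the weights become large. One might hope to remove the assumption by changing the multiplier, capping each weight, adding decay, or giving each weight an adaptive learning rate.

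We prove that none of these repairs preserves the bound. Our lower bound covers every deterministic algorithm that predicts $\mathbf w_t\cdot\mathbf x_t$ and computes each weight from that weight's past inputs and the past errors. For large $n$, every such algorithm has loss $\Omega(U^2X^2\ln^2n)$ on some nearly noise-free sequence. We also give two modifications of LMU whose bounds need no assumption on the run. The first matches the lower bound in both $n$ and $c$ when $n^{-1/4}\le c\le n^{1/4}$. The second has a worse dependence on $c$ but needs no upper bound on $U$.

The closest earlier work is Bylander's. Kivinen & Warmuth (1997) analyzed the unnormalized update EGU for nonnegative inputs, bounded outcomes and clipped predictions. Gradient descent is local and has an unconditional bound, but in our setting its extra loss is linear in $n$ (Cesa-Bianchi et al., 1996). The $p$-norm algorithm (Grove et al., 2001; Gentile, 2003) achieves $\ln n$ without knowing $U$, but its regression form computes a norm of the whole vector. The $\ell_1$ bound for the hypentropy update (Ghai et al., 2020) uses a projection. Jacobsen & Cutkosky (2023) handle unbounded weights and losses, with Euclidean bounds.

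The earlier lower bounds that we know of concern other restrictions. Warmuth & Vishwanathan (2005) and Warmuth et al. (2024) separate multiplicative updates from span-based and rotation invariant algorithms. Streeter & McMahan (2012) and Gerchinovitz & Yu (2014) bound all algorithms, so their results do not distinguish local algorithms from normalized ones.

We borrow several tools. The lower bound uses Maurey's sampling argument (Pisier, 1981). The upper bounds use the logarithmic inequality of Cesa-Bianchi et al. (2007), loss-dependent mixing in the style of Herbster & Warmuth (1998), and tuning by the learner's own loss as in Auer et al. (2002).

## 2. Preliminaries

On trial $t$, an algorithm holds a weight vector $\mathbf w_t\in\Re^n$ and receives an instance $\mathbf x_t\in[-X,X]^n$. It predicts $\widehat y_t=\mathbf w_t\cdot\mathbf x_t$ and receives an outcome $y_t\in\Re$. Its *error* is $\delta_t=y_t-\widehat y_t$. For a trial sequence $S$, we write

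$$\mathrm{Loss}(A,S)=\sum_t\delta_t^2,\qquad \mathrm{Loss}(\mathbf u,S)=\sum_t(y_t-\mathbf u\cdot\mathbf x_t)^2,\qquad W_t=\|\mathbf w_t\|_1.$$

An algorithm is *local* if there are functions $f_{t,i}$ such that

$$w_{t,i}=f_{t,i}(x_{1,i},\ldots,x_{t-1,i};\ \delta_1,\ldots,\delta_{t-1}).$$

These functions are arbitrary. They may be discontinuous, take negative values, differ between weights, and depend on all parameters of the problem. LMU, EGU, gradient descent and QMU without its cap are local. So are the unprojected hypentropy update, unprojected diagonal AdaGrad (Duchi et al., 2011) and IDBD (Sutton, 1992).

Fix $c>0$. We say that $A$ has *extra loss* $a$ if

$$\mathrm{Loss}(A,S)\le(1+c)\,\mathrm{Loss}(\mathbf u,S)+a$$

for every finite $S$ and every nonnegative $\mathbf u$ with sum at most $U$. Throughout, $\gamma=c/(1+c)$. With its initial sum and cap set to $U$, QMU has extra loss $2U^2X^2(\ln n)/\gamma$ (Bylander, 2011, Theorem 1). This is also the EG bound for comparison vectors with sum exactly $U$.

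Let $r_t=(\mathbf u-\mathbf w_t)\cdot\mathbf x_t$. Trial $t$ contributes

$$\delta_t^2-(1+c)(\delta_t-r_t)^2=(1+c)G_t,\qquad G_t=2\delta_tr_t-r_t^2-\gamma\delta_t^2, \tag{1}$$

to $\mathrm{Loss}(A,S)-(1+c)\mathrm{Loss}(\mathbf u,S)$. When $\delta_t=r_t/\gamma$, the contribution equals $r_t^2/\gamma$.

Our upper bounds measure progress by the unnormalized relative entropy, with $0\ln0=0$:

$$d(\mathbf u,\mathbf w)=\sum_i\left(w_i-u_i+u_i\ln\frac{u_i}{w_i}\right).$$

## 3. Lower Bound for Local Updates

We begin with an example for LMU. Let $U=X=1$, start every weight at $1/n$, and fix any $\eta>0$ and $0<\epsilon<1/2$. The first input and the outcome always equal 1, so the sequence is noise-free. While $w_{t,1}<1/2$, set every other input to

$$\frac{1-\epsilon-w_{t,1}}{W_t-w_{t,1}}.$$

The error is then $\epsilon$. Each trial multiplies $w_{t,1}$ by $1+\eta\epsilon$ and adds $\eta\epsilon(1-\epsilon)$ to $W_t$. In particular $W_t\ge1$, so the inputs lie in $[0,1]$. When $w_{t,1}$ reaches $1/2$, we have $W_t\ge1+(1-\epsilon)\ln(n/2)$. One all-ones instance now causes a loss of at least $(1-\epsilon)^2\ln^2(n/2)$.

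This example is tailored to LMU, and a weight with memory could recognize it. Our main result is that some sequence of comparable cost always exists.

**Theorem 1** *There are absolute constants $\kappa>0$ and $n_0$ such that the following hold for every $n\ge n_0$ and every local algorithm $A$.*

*(a) If $0<c\le n^{1/4}$ and $A$ has extra loss $a$, then*

$$a\ge\frac{\kappa\,U^2X^2\ln^2n}{\gamma}.$$

*(b) If $n^{-1/4}\le c\le1$ and $A$ has extra loss $a$, then*

$$a\ge\frac{U^2X^2\ln n}{16\gamma^2}.$$

*(c) There are a sequence $S$ of at most $n^{1/4}$ trials and a nonnegative $\mathbf u$ with sum $U$ such that*

$$\mathrm{Loss}(\mathbf u,S)\le n^{-1/4}U^2X^2\ln^2n\qquad\text{and}\qquad \mathrm{Loss}(A,S)\ge\kappa\,U^2X^2\ln^2n.$$

In part (c), all outcomes have magnitude at most $(1+o(1))UX$, so the lower bound does not come from large outcomes. The constant $\kappa$ from our proof is very small, and the theorem should be read as a statement about growth rates.

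The proof of (a) fixes the errors in advance, which lets us drive each weight independently. The vectors $(r_1,\ldots,r_t)$ that we can produce then nearly fill a convex set. A good loss bound forces certain points to lie outside this set. The separating hyperplanes give a single linear recurrence that limits the growth of at least half of the weights in use, regardless of their memory. A combinatorial lemma shows that no such recurrence is compatible with the assumed bound.

The theorem also explains a difference between two similar updates. LMU is the approximated EG update of Kivinen & Warmuth (1997) with $x_{t,i}-\widehat y_t$ replaced by $x_{t,i}$. The approximated EG update needs no explicit rescaling either. If it skips trials with large errors, it attains EG's bound up to a constant (Appendix A.6). Thus withholding the one number $\widehat y_t$ from the weights is what costs the factor $\ln n$.

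## 4. Damped Linear Multiplicative Update

The Damped LMU algorithm (DLMU, Algorithm 1) moves each weight toward its initial value by a fraction proportional to the square loss. When the error exceeds a threshold $B$, it omits the multiplicative step and moves halfway. It stores only the weights and uses only basic arithmetic.

**Algorithm 1** DLMU

> **Input:** learning rate $\eta>0$, threshold $B>0$, initial weights $\mathbf w_1$
>
> **for** $t=1,2,\ldots$ **do**
>
> - Get $\mathbf x_t$, predict $\widehat y_t=\mathbf w_t\cdot\mathbf x_t$, get $y_t$, and set $\delta_t=y_t-\widehat y_t$.
> - If $|\delta_t|\le B$, set $z_t=\eta\delta_t$ and $\rho_t=\delta_t^2/(2B^2)$. Otherwise set $z_t=0$ and $\rho_t=1/2$.
> - Set $w_{t+1,i}=(1-\rho_t)\,w_{t,i}(1+z_tx_{t,i})+\rho_tw_{1,i}$.
>
> **end for**

**Theorem 2** *Let $n\ge3$, $0<c\le1$, $\mathbf w_1=(U/n,\ldots,U/n)$, and*

$$\frac1\eta=UX^2\left(\frac{28\ln n}{\gamma}+\frac{256}{\gamma^2}\right),\qquad B=\frac{\sqrt{\gamma/32}}{\eta X}.$$

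*For every sequence $S$ with instances in $[-X,X]^n$ and every nonnegative $\mathbf u$ with sum at most $U$,*

$$\mathrm{Loss}(\mathrm{DLMU},S)\le(1+c)\,\mathrm{Loss}(\mathbf u,S)+U^2X^2\left(\frac{112\ln^2n}{\gamma}+\frac{1024\ln n}{\gamma^2}\right).$$

For $c>1$, we use the parameters for $c=1$. Theorems 1 and 2 then determine the optimal extra loss of local algorithms, up to an absolute constant, for $n\ge n_0$ and $n^{-1/4}\le c\le n^{1/4}$.

DLMU does not keep the sum of its weights bounded. The analysis shows instead that the sum can greatly exceed $U\ln n$ only after the comparison vector has paid for it through the $-r_t^2$ terms in (1).

## 5. Restarted Linear Multiplicative Update

The parameters of DLMU depend on $U$, and avoiding such dependence was the purpose of LMU. The Restarted LMU algorithm (RLMU, Algorithm 2) runs plain LMU on a loss budget and starts over when the budget is exceeded. Its counters depend only on the errors, so it is local.

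**Algorithm 2** RLMU

> **Input:** $\gamma$, input bound $X$, initial sum $W_1>0$
>
> Set $\mathbf w_1=(W_1/n,\ldots,W_1/n)$, $B=W_1X$ and $L=0$.
>
> **for** $t=1,2,\ldots$ **do**
>
> - Get $\mathbf x_t$, predict $\widehat y_t=\mathbf w_t\cdot\mathbf x_t$, get $y_t$, and add $\delta_t^2$ to $L$.
> - If $L\le B^2$, set $w_{t+1,i}=w_{t,i}(1+\eta\delta_tx_{t,i})$ with $\eta=\sqrt{\gamma/8}/(BX)$.
> - Otherwise set $B=2\sqrt L$, then $L=0$ and $\mathbf w_{t+1}=\mathbf w_1$.
>
> **end for**

**Theorem 3** *Let $n\ge3$ and $0<c\le1$. For every sequence $S$ with instances in $[-X,X]^n$, every $U\ge W_1$, and every nonnegative $\mathbf u$ with sum at most $U$,*

$$\mathrm{Loss}(\mathrm{RLMU},S)\le(1+c)\,\mathrm{Loss}(\mathbf u,S)+\frac{4240\,U^2X^2}{\gamma^2}\ln^2\frac{nU}{W_1}.$$

One run satisfies this bound for all $U\ge W_1$ at once. If $c$ is fixed and $U/W_1$ is at most a fixed power of $n$, the bound matches Theorem 1(a), which applies even to algorithms that know $U$.

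## 6. Conclusion

For large $n$ and $n^{-1/4}\le c\le n^{1/4}$, the best local algorithm has extra square loss $\Theta(\ln n+1/c)$ times the EG bound. The side condition in the LMU bound therefore cannot be removed by any local change to the update. For absolute loss the situation is different: the condition follows from $\eta X\le1/7$, and Bylander's bound already matches EG's up to a constant.

Our lower bound does not cover randomized algorithms facing a sequence fixed in advance, or algorithms that clip their predictions. It also uses a vanishing but nonzero amount of noise. We leave open the exactly noise-free case and the best constants.

## A. Appendix: Proofs

Dividing inputs by $X$, weights by $U$ and outcomes by $UX$ preserves locality and the form of both algorithms. It divides all losses by $U^2X^2$. We therefore take $U=X=1$.

### A.1. Lemmas

Lemma 4 collects standard facts about the distance measure.

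**Lemma 4** *Let $\mathbf u$ be nonnegative with sum at most 1, and let $\mathbf w$ be positive.*

*(i) If $n\ge3$ and every $w_i=W_1/n$ with $W_1\le1$, then $d(\mathbf u,\mathbf w)\le\ln(n/W_1)$.*

*(ii) $\|\mathbf w\|_1\le2d(\mathbf u,\mathbf w)+2$.*

*(iii) If $\mathbf x\in[-1,1]^n$, $|z|\le1/2$ and $w'_i=w_i(1+zx_i)$, then*

$$d(\mathbf u,\mathbf w')\le d(\mathbf u,\mathbf w)-z(\mathbf u-\mathbf w)\cdot\mathbf x+z^2.$$

**Proof:** Part (i) is Lemma 4 of Bylander (2011). For (ii), the inequality $u_i\ln(2u_i/w_i)\ge u_i-w_i/2$ shows that term $i$ of the distance is at least $w_i/2-u_i\ln2$. For (iii), the distance changes by $z\,\mathbf w\cdot\mathbf x-\sum_iu_i\ln(1+zx_i)$, and $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$. ∎

Lemma 5 is the combinatorial part of the lower bound. Let $V$ be a nonnegative $\tau\times\tau$ matrix with $V_{t,s}=0$ for $s\ge t$. A *pattern* is a vector $\xi\in[0,1]^\tau$. Define

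$$g_t(\xi)=1+\sum_{s<t}V_{t,s}\,\xi_s\,g_s(\xi).$$

The pattern has *growth at most $H$* if $g_t(\xi)\le H$ for all $t$ in its support. It is *quiet* if $(V\xi)_t\le1/2$ for all $t$ in its support. By induction on $t$, a quiet pattern has growth at most 2.

**Lemma 5** *Let $m\ge0$ be an integer, $\tau\le64^m$ and $J>0$. Suppose that every pattern $\xi$ with growth at most $2\cdot16^J$ satisfies $(V\xi)_t\le J$ for all $t$. Then, for every nonnegative $\pi\in\Re^\tau$, some quiet pattern $\xi$ satisfies*

$$\pi\cdot\xi\ge4^{-m}\,2^{-24J}\,\|\pi\|_1.$$

**Proof:** Write $\pi(Z)=\sum_{t\in Z}\pi_t$. Say that $Z\subseteq\{1,\ldots,\tau\}$ has *level* $j\in[0,J]$ if there is a pattern $\zeta$ such that

- the support of $\zeta$ precedes every element of $Z$;
- $(V\zeta)_t\ge j$ for all $t\in Z$;
- $g_t(\zeta)\le16^j$ for all $t$ in $Z$ or in the support of $\zeta$.

Every set has level 0, by taking $\zeta=0$. Subsets inherit levels.

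*Claim 1.* Let $Z$ have level $j$, and let $\xi$ be quiet and supported in $Z$. Let $Z'\subseteq Z$ be nonempty and lie after the support of $\xi$. If $b\ge1/4$ and $b<(V\xi)_t\le2b$ for all $t\in Z'$, then $j+b\le J$ and $Z'$ has level $j+b$.

Let $\zeta$ witness the level of $Z$. The supports are disjoint, so $\zeta'=\zeta+\xi$ is a pattern. On the support of $\zeta$ we have $g_t(\zeta')=g_t(\zeta)$. For $t\in Z$,

$$g_t(\zeta')=g_t(\zeta)+\sum_{s<t}V_{t,s}\,\xi_s\,g_s(\zeta').$$

Since $\xi$ is quiet, induction gives $g_t(\zeta')\le2\cdot16^j$ on the support of $\xi$. The hypothesis of the lemma therefore applies to $\zeta'$, and for $t\in Z'$ it gives

$$j+b\le(V\zeta')_t\le J.$$

For $t\in Z'$, the recurrence also gives $g_t(\zeta')\le16^j(1+4b)$. Since $2\le1+4b\le16^b$, the pattern $\zeta'$ witnesses level $j+b$ for $Z'$.

*Claim 2.* If $Z$ has level $j$ and lies in an interval of $64^\nu$ integers, then some quiet $\xi$ supported in $Z$ satisfies

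$$\pi\cdot\xi\ge4^{-\nu}\,2^{-24(J-j)}\,\pi(Z).$$

We use induction on $\nu$, for all levels simultaneously. For $\nu=0$, take the indicator of $Z$.

For $\nu\ge1$, split the interval into 64 consecutive equal parts $I_1,\ldots,I_{64}$. Starting from $\xi^{(0)}=0$, process them in order. At step $l$, let

$$F_l=\{t\in Z\cap I_l:(V\xi^{(l-1)})_t\le1/4\}.$$

By induction, there is a quiet $\phi^{(l)}$ supported in $F_l$ with

$$\pi\cdot\phi^{(l)}\ge4^{1-\nu}\,2^{-24(J-j)}\,\pi(F_l).$$

Set $\xi^{(l)}=\xi^{(l-1)}+\phi^{(l)}/2$. This pattern is quiet: at new support points $(V\xi^{(l)})_t\le1/4+1/4$, and at old support points the value is unchanged.

If $\sum_l\pi(F_l)\ge\pi(Z)/2$, then $\xi^{(64)}$ proves the claim. Otherwise, partition the rest of $Z$ into the sets

$$Z_{l,p}=\{t\in Z\cap I_l:\ 2^p/4<(V\xi^{(l-1)})_t\le2^p/2\},\qquad p=0,1,2,\ldots$$

Their total mass exceeds $\pi(Z)/2$. Since $\sum_{l,p}2^{-p}/256=1/2$, one of them has $\pi(Z_{l,p})>\pi(Z)/(1024b)$, where $b=2^p/4$. By Claim 1, this set has level $j+b$. It lies in $I_l$, so induction provides a quiet $\xi$ supported in it with

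$$\pi\cdot\xi\ \ge\ 4^{1-\nu}\,2^{-24(J-j-b)}\,\frac{\pi(Z)}{1024b}\ =\ 4^{-\nu}\,2^{-24(J-j)}\,\pi(Z)\cdot\frac{64^{4b}}{64\cdot4b}.$$

The last factor is at least 1 because $4b\ge1$. This proves Claim 2.

The lemma is the case $Z=\{1,\ldots,\tau\}$, $j=0$, $\nu=m$. ∎

### A.2. Proof of Theorem 1(a) and (c)

Let $m=\lfloor(\log_2n)/28\rfloor$, and take $n$ large enough that $m\ge400$. Set

$$M=\frac m{200},\quad T=64^m,\quad\epsilon=M8^{-m},\quad k=2^{7m},\quad N=k^4,\quad\sigma=k^{-3}.$$

Then $N\le n$, $T\le n^{1/4}$ and $T\epsilon^2=M^2$. Inputs with index above $N$ will always be zero.

For $0<c\le n^{1/4}$, we find a sequence $S$ of at most $T$ trials and a nonnegative $\mathbf u$ with sum 1 such that

$$\mathrm{Loss}(A,S)\le\frac{2M^2}{\gamma^2},\qquad \mathrm{Loss}(A,S)-(1+c)\,\mathrm{Loss}(\mathbf u,S)>\frac{M^2}{\gamma}-2. \tag{2}$$

Since $M\ge2$, the last expression is at least $M^2/(2\gamma)$, which proves (a). With $c=n^{1/4}$, the two inequalities give $\mathrm{Loss}(A,S)\ge M^2/2$ and $\mathrm{Loss}(\mathbf u,S)\le8M^2n^{-1/4}$, which proves (c).

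Suppose, for a contradiction, that no such pair satisfies (2).

**Step 1: A convex set.** For $i\le N$, $s\le t\le T$ and $\chi\in[-1,1]^t$, define

$$w_{s,i}(\chi)=f_{s,i}(\chi_1,\ldots,\chi_{s-1};\ \epsilon/\gamma,\ldots,\epsilon/\gamma).$$

Call $\chi$ *admissible* for $i$ if $|w_{s,i}(\chi)\chi_s|\le\sigma$ for all $s\le t$. The zero sequence is admissible, and appending a zero preserves admissibility. As $\chi$ ranges over admissible sequences, let

$$\mathcal I_{t,i}=\big\{(-w_{s,i}(\chi)\chi_s)_{s\le t}\big\},\qquad \mathcal R_{t,i}=\big\{((\sigma-w_{s,i}(\chi))\chi_s)_{s\le t}\big\}.$$

These are the contributions of input $i$ to $(r_1,\ldots,r_t)$ when $u_i=0$ and when $u_i=\sigma$, respectively. Define the bounded convex set

$$K_t=\sum_{i=1}^N\Big[(1-1/k)\,\mathrm{conv}\,\mathcal I_{t,i}+(1/k)\,\mathrm{conv}\,\mathcal R_{t,i}\Big].$$

For $\lambda\in\Re^t$, let $\alpha_i(\lambda)$, $\beta_i(\lambda)$ and $h(\lambda)$ be the suprema of $\lambda\cdot\mathbf q$ over $\mathbf q$ in $\mathcal I_{t,i}$, $\mathcal R_{t,i}$ and $K_t$, respectively. All three are nonnegative, and

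$$h(\lambda)=\sum_{i=1}^N\big[(1-1/k)\,\alpha_i(\lambda)+\beta_i(\lambda)/k\big]. \tag{3}$$

**Step 2: Excluded points.** We claim that the closure of $K_t$ contains no vector $\mathbf b=(\epsilon,\ldots,\epsilon,b_t)$ with $M^2\le\|\mathbf b\|_2^2\le2M^2$.

Take any $\mathbf q\in K_t$. Its representation provides, for each $i$, two finitely supported distributions on admissible sequences, one for $\mathcal I_{t,i}$ and one for $\mathcal R_{t,i}$. Draw independently from all of these distributions. Split the $N$ indices into $k^3$ groups of size $k$, and independently select one uniformly random index in each group.

Set $u_i=\sigma$ for selected indices and $u_i=0$ for the others, so that $\mathbf u$ has sum 1. Give each selected input its second sequence and each other input its first. Choose the outcomes $y_s=\widehat y_s+b_s/\gamma$.

All errors before trial $t$ equal $\epsilon/\gamma$. By locality, the weights are therefore those of Step 1. Hence $\mathbf r=(r_1,\ldots,r_t)$ has mean $\mathbf q$, and $\mathrm{Loss}(A,S)=\|\mathbf b\|_2^2/\gamma^2$.

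To bound the variance of $r_s$, write it as the total of two sums. The first adds the contributions of all $N$ inputs as though none were selected. The second adds, for each group, the correction due to its selected index. The first sum has independent terms of magnitude at most $\sigma$, and the second has independent terms of magnitude at most $3\sigma$. The standard deviation of $r_s$ is thus at most $4\sigma\sqrt N=4/k$. By (1),

$$\mathbb E\big[\mathrm{Loss}(A,S)-(1+c)\mathrm{Loss}(\mathbf u,S)\big]\ge\frac{\|\mathbf b\|_2^2}{\gamma^2}-(1+c)\Big\|\frac{\mathbf b}{\gamma}-\mathbf q\Big\|_2^2-\frac{16(1+c)T}{k^2}.$$

Since $1+c\le2^{7m+8}$, the last fraction is at most $2^{12-m}\le1$. As $\mathbf q\to\mathbf b$, the other two terms together tend to $\|\mathbf b\|_2^2/\gamma\ge M^2/\gamma$. If $\mathbf b$ were in the closure of $K_t$, some realization would therefore satisfy (2). This proves the claim.

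**Step 3: Separation.** Let $\tau\ge1$ be the least length for which some $\lambda^*\in\Re^\tau$ satisfies

$$h(\lambda^*)<2\epsilon\|\lambda^*\|_1. \tag{4}$$

By Step 2, the vector $(\epsilon,\ldots,\epsilon)\in\Re^T$ can be strictly separated from $K_T$. Hence $\tau$ exists and $\tau\le T$.

For each $t\le\tau$, strictly separate $(\epsilon,\ldots,\epsilon,M)$ from $K_t$. This gives $\mathbf v\in\Re^{t-1}$ and $v'\in\Re$ with

$$2\epsilon\|\mathbf v\|_1\ \le\ h(\mathbf v)\ \le\ h(\mathbf v,v')\ <\ \epsilon\|\mathbf v\|_1+Mv'.$$

The first inequality follows from the minimality of $\tau$, and the second from appending zeros. For $t=1$, we read $h(\mathbf v)$ as 0. It follows that $\epsilon\|\mathbf v\|_1<Mv'$, so $v'>0$ and $h(\mathbf v,v')<2Mv'$. Putting $\mathbf v_t=\mathbf v/v'$, we obtain

$$h(\mathbf v_t,1)<2M\qquad(1\le t\le\tau). \tag{5}$$

Define $V_{t,s}=|v_{t,s}|$ for $s<t\le\tau$, and $V_{t,s}=0$ otherwise.

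**Step 4: A recurrence for the weights.** By (3) and (5),

$$\sum_{i\le N}\sum_{t\le\tau}\alpha_i(\mathbf v_t,1)\le4MT.$$

Let $\omega=8MT/N$. At least $N/2$ indices satisfy $\alpha_i(\mathbf v_t,1)\le\omega$ for every $t\le\tau$. Call these indices *good*.

Let $i$ be good, and let $\chi$ be an admissible sequence of length $t-1$. We can extend it admissibly by a value $\chi_t$ with $-w_{t,i}(\chi)\chi_t=\min(|w_{t,i}(\chi)|,\sigma)$. The definition of $\alpha_i$ then gives

$$\min(|w_{t,i}(\chi)|,\sigma)\le\omega+\sum_{s<t}V_{t,s}\,|\chi_s|\,|w_{s,i}(\chi)|. \tag{6}$$

Set $J=8M$. We have

$$\frac{2\cdot16^J\omega}{\sigma}=16M\,2^{32M-m}\le2^{48M-m}\le\frac12.$$

Let $\xi$ be any pattern with growth at most $2\cdot16^J$, and let $\chi_s=\pm\xi_s$ with arbitrary signs. We claim that $\chi$ is admissible for each good $i$, and that

$$|w_{t,i}(\chi)|\le\omega g_t(\xi)\le\sigma/2\quad\text{whenever }\xi_t>0.$$

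This follows by induction on $t$. If $\xi_t=0$, there is nothing to check. If $\xi_t>0$, the right side of (6) is at most $\omega g_t(\xi)\le\sigma/2$, so the minimum on the left equals $|w_{t,i}(\chi)|$.

Now take any $\lambda\in\Re^t$ with $t\le\tau$, and choose the signs of $\chi$ to agree with those of $\lambda$. Each good $i$ then has $\beta_i(\lambda)\ge(\sigma/2)\sum_s|\lambda_s|\xi_s$. Since $N\sigma/k=1$, equation (3) yields

$$\sum_{s\le t}|\lambda_s|\,\xi_s\le4h(\lambda). \tag{7}$$

**Step 5: The contradiction.** By (5) and (7), every pattern with growth at most $2\cdot16^J$ has $(V\xi)_t\le8M=J$ for all $t$. Lemma 5 therefore applies with $\pi_s=|\lambda^*_s|$. The quiet pattern it provides has growth at most 2, so (7) and (4) give

$$4^{-m}\,2^{-192M}\|\lambda^*\|_1\le4h(\lambda^*)<8M\,8^{-m}\|\lambda^*\|_1.$$

Thus $2^m<8M\,2^{192M}\le2^{200M}=2^m$, a contradiction. ∎

### A.3. Proof of Theorem 1(b)

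Let $T=\lceil(\ln n)/(8\gamma)\rceil$, and suppose that $a<T/(2\gamma)$. Let $\mathbf w_1,\ldots,\mathbf w_T$ be the weights when every input is 1 and the outcomes make every error equal to $1/\gamma$.

Fix $t\le T$ and compare with $\mathbf u=0$. Follow this run for $t-1$ trials. Then present $x_{t,i}=-\mathrm{sign}(w_{t,i})$, with an outcome that makes the error $W_t/\gamma$. The last trial has $r_t=W_t$ and contributes $W_t^2/\gamma$ in (1). Each earlier trial $s$ has $|r_s|\le W_s$ and contributes at least $-4(\gamma^{-2}+W_s^2)$. The total is at most $a$, so

$$W_t^2\le\frac{5T}{\gamma}+4\gamma\sum_{s<t}W_s^2.$$

By induction, $W_t^2\le(5T/\gamma)(1+4\gamma)^{t-1}\le5T\sqrt n/\gamma$. Since $\gamma\ge n^{-1/4}/2$, some index $i$ satisfies

$$\sum_{t\le T}|w_{t,i}|\le T\sqrt{5T/\gamma}\;n^{-3/4}=O\big(n^{-1/4}\ln^{3/2}n\big).$$

This is at most $1/8$ for large $n$.

Now present the unit vector $\mathbf e_i$ for $T$ trials, again with every error equal to $1/\gamma$. By locality, weight $i$ takes the same values as before. Against $\mathbf u=\mathbf e_i$, trial $t$ contributes

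$$\frac1{\gamma^2}-(1+c)\Big(\frac1c+w_{t,i}\Big)^2=\frac{1-2w_{t,i}}{\gamma}-(1+c)w_{t,i}^2\ge\frac1{2\gamma}.$$

Summing over trials contradicts $a<T/(2\gamma)$. Hence $a\ge T/(2\gamma)\ge(\ln n)/(16\gamma^2)$. ∎

### A.4. Proof of Theorem 2: DLMU Bound

Write $\ell=\ln n\ge1$ and $D_t=d(\mathbf u,\mathbf w_t)$, so that $D_1\le\ell$. Call trial $t$ *small* if $|\delta_t|\le B$ and *large* otherwise. The parameters satisfy

$$\eta\le\frac{\gamma}{28\ell},\qquad\eta\le\frac{\gamma^2}{256},\qquad z_t^2\le\frac{\gamma\rho_t}{16}.$$

In particular, $|z_t|\le1/2$ and $z_t^2\le\rho_t$.

Let $w'_{t,i}=w_{t,i}(1+z_tx_{t,i})$. Lemma 4(iii) and the convexity of $d(\mathbf u,\cdot)$ give

$$D_{t+1}\le(1-\rho_t)(D_t-z_tr_t+z_t^2)+\rho_t\ell. \tag{8}$$

We also have $w_{t+1,i}\ge(1-\rho_t)w'_{t,i}$ and $-\ln(1-\rho_t)\le2\rho_t$. Mixing changes the sum of the weights by $\rho_t(1-\|\mathbf w'_t\|_1)$. Therefore

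$$D_{t+1}\le D_t-z_tr_t+z_t^2+3\rho_t-\rho_t\|\mathbf w'_t\|_1. \tag{9}$$

**Large distances.** Let $E_t=\max(0,D_t-2\ell)$. By (8) and $z_t^2\le\rho_t\ell$,

$$E_{t+1}\le(1-\rho_t)E_t+|z_tr_t|.$$

If $\rho_t>0$, convexity of the square gives $E_{t+1}^2\le(1-\rho_t)E_t^2+z_t^2r_t^2/\rho_t$. If $\rho_t=0$, then $z_t=0$. In both cases,

$$E_{t+1}^2\le(1-\rho_t)E_t^2+\gamma r_t^2/16.$$

We sum this over $t$, using $E_1=0$ and $\rho_t=1/2$ on large trials, to obtain

$$\sum_{t\text{ large}}E_t^2\le\frac\gamma8\sum_tr_t^2. \tag{10}$$

**Small trials.** By (9),

$$2\delta_tr_t\le\frac2\eta(D_t-D_{t+1})+\frac{8\rho_t}{\eta},\qquad\text{where}\quad\frac{8\rho_t}\eta=\frac{128\eta\delta_t^2}{\gamma}\le\gamma\delta_t^2.$$

Hence $G_t\le(2/\eta)(D_t-D_{t+1})-r_t^2$.

**Large trials.** Here (9) gives $(2/\eta)(D_t-D_{t+1})\ge(W_t-3)/\eta$. Let $Y=W_t+1$. Then $|r_t|\le Y$, and Lemma 4(ii) gives $Y\le7\ell+2E_t$. So $Y^2\le7\ell Y+Y^2/2+2E_t^2$, which means that $Y^2\le14\ell Y+4E_t^2$. Also $\gamma B^2/2=\gamma^2/(64\eta^2)\ge4/\eta$. Therefore

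$$2\delta_tr_t-\gamma\delta_t^2\le\frac{2Y^2}{\gamma}-\frac{\gamma B^2}{2}\le\frac{Y-4}{\eta}+\frac{8E_t^2}{\gamma}.$$

Hence $G_t\le(2/\eta)(D_t-D_{t+1})-r_t^2+8E_t^2/\gamma$.

Adding these bounds over all trials and applying (10) gives $\sum_tG_t\le2\ell/\eta$. By (1) and $c\le1$, the extra loss is at most $4\ell/\eta$, which is the stated bound. ∎

### A.5. Proof of Theorem 3: RLMU Bound

After scaling, $W_1\le1$. Let $\Lambda=\ln(n/W_1)\ge1$ and $\theta=\sqrt{\gamma/8}\le1/4$. An *epoch* consists of the trials played with one value of $B$. The trial that triggers a restart *closes* its epoch, and the other trials are *ordinary*.

Fix an epoch. Let $P=\sum\delta_tr_t$ and $R=\sum r_t^2$, summed over its ordinary trials. Let $D$ be the distance after those trials. Their loss is at most $B^2$, and $\eta=\theta/B$. Lemma 4 and the Cauchy–Schwarz inequality give

$$0\le D\le\Lambda-\eta P+\theta^2\le2\Lambda-\eta P\le2\Lambda+\theta\sqrt R.$$

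In particular, $2P\le4\Lambda B/\theta$. An unclosed epoch therefore has $\sum G_t\le4\Lambda B/\theta$.

On a closing trial, Lemma 4(ii) gives $|r_t|\le2D+3\le7\Lambda+2\theta\sqrt R$. Since $4\theta^2=\gamma/2$,

$$2\delta_tr_t\le14\Lambda|\delta_t|+R+\gamma\delta_t^2/2.$$

A closed epoch with total loss $Q^2$ therefore has

$$\sum G_t\le\frac{4\Lambda B}{\theta}+14\Lambda Q-\frac{\gamma Q^2}{2}.$$

Let $Q_*^2$ be the loss of the last closed epoch, or 0 if there is none. Successive values of $Q$ at least double, so they sum to at most $2Q_*$. The values of $B$ sum to at most $W_1+4Q_*$. Using $28\le7/\theta$ and $1/\theta\le1/\gamma^2$, we obtain

$$\sum_tG_t\le\frac{4\Lambda}{\theta}+\frac{23\Lambda Q_*}{\theta}-\frac{\gamma Q_*^2}{2}\le\frac{4\Lambda^2}{\gamma^2}+\frac{(23\Lambda)^2}{2\gamma\theta^2}=\frac{2120\Lambda^2}{\gamma^2}.$$

Multiplying by $1+c\le2$ proves the theorem. ∎

### A.6. Proof of the Approximated EG Bound

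This is the standard EG analysis, included to support the remark in Section 3. Let $c\le1$ (for larger $c$, use $c=1$), let $\eta=\gamma/16$, and let $\mathbf u$ be nonnegative with sum 1. Start every weight at $1/n$. If $|\delta_t|\le4/\gamma$, multiply weight $i$ by $1+\eta\delta_t(x_{t,i}-\widehat y_t)$. Otherwise leave the weights unchanged.

The sum of the weights stays equal to 1, and each multiplier lies in $[1/2,3/2]$. Thus $|r_t|\le2$, so skipped trials have $G_t\le0$. On the other trials, $\ln(1+v)\ge v-v^2$ shows that the distance $D_t=d(\mathbf u,\mathbf w_t)$ satisfies

$$D_t-D_{t+1}\ge\eta\delta_tr_t-4\eta^2\delta_t^2.$$

Hence $G_t\le(2/\eta)(D_t-D_{t+1})$ on every trial. The extra loss against such $\mathbf u$ is at most $64(\ln n)/\gamma$. ∎

## References

Auer, P., Cesa-Bianchi, N., and Gentile, C. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64:48–75, 2002.

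Bylander, T. Learning linear functions with quadratic and linear multiplicative updates. In *ICML*, 2011.

Cesa-Bianchi, N., Long, P. M., and Warmuth, M. K. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7:604–619, 1996.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

Gentile, C. The robustness of the p-norm algorithms. *Machine Learning*, 53:265–299, 2003.

Gerchinovitz, S. and Yu, J. Y. Adaptive and optimal online linear regression on $\ell^1$-balls. *Theoretical Computer Science*, 519:4–28, 2014.

Ghai, U., Hazan, E., and Singer, Y. Exponentiated gradient meets gradient descent. In *ALT*, 2020.

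Grove, A. J., Littlestone, N., and Schuurmans, D. General convergence results for linear discriminant updates. *Machine Learning*, 43:173–210, 2001.

Herbster, M. and Warmuth, M. K. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

Jacobsen, A. and Cutkosky, A. Unconstrained online learning with unbounded losses. In *ICML*, 2023.

Kivinen, J. and Warmuth, M. K. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132:1–63, 1997.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Streeter, M. and McMahan, H. B. No-regret algorithms for unconstrained online convex optimization. In *NIPS*, 2012.

Sutton, R. S. Adapting bias by gradient descent: An incremental version of delta-bar-delta. In *AAAI*, 1992.

Warmuth, M. K., Kotłowski, W., Jones, M., and Amid, E. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.

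Warmuth, M. K. and Vishwanathan, S. V. N. Leaving the span. In *COLT*, 2005.
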